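# Two Feedback Messages Remove the Square-Root Redundancy of Slepian-Wolf Coding for Finite Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Slepian-Wolf coding of a memoryless source pair on finite alphabets when only a bounded number of messages may be exchanged. For every $\gamma\in(0,1/2)$, two feedback messages with $(\gamma+o(1))\log\log n$ bits in total give average length $nH(X|Y)+O(\sqrt n/(\log n)^\gamma)$ at any polynomially small error probability. With one feedback message, the length exceeds $-\log p(X^n|Y^n)$ by at most the same margin, with probability tending to one. The tool is a hash that wastes $o(\sqrt n)$ bits and yet tells the decoder, to within $o(\sqrt n)$, how many bits it still needs. For dependent sources with full support, we determine the $\sqrt n$ coefficient of the pointwise redundancy for every number of messages. It is positive for two messages and zero for three. If three or more messages are allowed but the number of feedback bits is fixed, each bit halves it. The same hash gives zero-dispersion variable-length codes for discrete memoryless channels with two short feedback messages. It also gives second-order optimal three-message protocols for data exchange and for key agreement from degraded sources, when the relevant variances are positive.

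## I. Introduction

In Slepian-Wolf (SW) coding [1], an encoder describes a memoryless sequence $X^n$ to a decoder that holds a correlated sequence $Y^n$. The ideal description length is
$$G=-\log p(X^n|Y^n),$$
whose mean is $nH(X|Y)$. Neither terminal knows $G$, and it typically fluctuates on the scale $\sqrt n$. A code must therefore carry a safety margin.

He et al. [2] determined this margin for one-way codes with small error probability $\epsilon_n$, and Xu [3] revisited the problem through jar decoding. The margin is of order $\sqrt{n\ln(1/\epsilon_n)}$ bits. Its coefficient is proportional to a standard deviation $\sigma_H$ for fixed rate codes, and to $\sigma_D\le\sigma_H$ for variable rate codes. The gain arises because the encoder can adapt to the part of $G$ that it sees.

Feedback allows further adaptation. In the standard method, the encoder sends bin indices in installments until the decoder acknowledges success [4]–[7]. About $n^{1/4}$ rounds give a margin of about $n^{1/4}$ bits [5], [8]. The second-order optimal protocols for data exchange [8] and secret key agreement [9] use this method, with a number of rounds that grows with $n$. Channel coding behaves similarly. Acknowledgements after every symbol remove the dispersion [10], whereas the codes of [11], which have a bounded number of decoding times, lose $\sqrt n$ times the square root of an iterated logarithm.

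There is an apparent obstacle to doing better in few rounds. A random bin index that is shorter than $G$ is almost independent of $Y^n$, so it does not show how many bits are missing. An index longer than $G$ reveals $G$, but its surplus has already been spent.

This paper shows that the obstacle can be avoided. We construct a function of the source whose conditional information density is, up to a constant and a small relative error, a *scaled-down copy* of $G$. Its fluctuations are small, so it can be sent with a small margin. The decoder evaluates this density, undoes the scaling, and learns $G$ without first decoding $X^n$.

Let $\ell$ be the number of bits sent in both directions. For every finite memoryless source and every $\gamma\in(0,1/2)$, five messages achieve
$$\mathbb E\ell\le nH(X|Y)+O\big(\sqrt n/(\log n)^\gamma\big)$$
at polynomially small error probability (Theorem 3). Two of the five are feedback messages, and they hold $(\gamma+o(1))\log\log n$ bits in total.

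For dependent sources with full support, there are matching converses. When $\epsilon_n\le1/\sqrt{n\ln n}$, the number of feedback bits just stated is asymptotically the least possible for that redundancy. Moreover, for fixed $\epsilon\in(0,1)$, consider the smallest $r$ such that some code decodes correctly and has $\ell\le G+r$ with probability at least $1-\epsilon$. Theorems 3, 4, 7 and 8 show that $r=(2\sigma Q^{-1}(\epsilon/2)+o(1))\sqrt n$, with $\sigma$ as follows. The constants are defined in (1).

| Class of codes | $\sigma$ |
|---|---|
| One message, fixed rate | $\sigma_H$ |
| One message, variable rate | $\sigma_D$ |
| Two messages | $\sigma_I>0$ |
| Three or more messages | $0$ |
| Three or more messages, at most $b$ feedback bits ($b$ fixed) | $2^{-b}\sigma_D$ |

By comparison, $b$ rounds of acknowledgements cannot bring $\sigma$ below $\sigma_D/(b+1)$.

We do not determine the exact order of the redundancy with three or more messages. We also leave open whether three or four messages suffice for average redundancy $o(\sqrt n)$. The results are asymptotic, and no claim is made about computational efficiency.

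Some of the ideas have precedents. Estimating the correlation from a low-density syndrome was proposed in [12]. Our recursive combining of blocks resembles source polarization, whose effect on the variance of the information density was studied by Arıkan [13]. Here the density must also stay almost perfectly correlated with $G$ as its variance shrinks. The two-message converse adapts an argument of Hadar, Liu, Polyanskiy and Shayevitz [14].

Section II collects notation and tools. Section III constructs the hash and the codes, and Section IV proves the converses.

## II. Preliminary

### A. Notation

The pairs $(X_i,Y_i)$ are IID with a known law $P_{XY}$ on finite alphabets. Information is measured in bits, and $\ln$ is the natural logarithm. We write $H=H(X|Y)$, $Q$ for the standard normal tail function, $\mathrm{sd}$ for standard deviation, and $\tau(x^n)$ for the type of $x^n$. A type can be described in $O(\log n)$ bits. The set of joint laws without zero entries is $\mathcal P^+$.

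Put $G_m=-\log p(X^m|Y^m)$ and $G=G_n$. For a function $U$ of $X^m$, define
$$h(U)=-\log p(U|Y^m).$$
Write $U\preceq V$ if $U$ is a function of $V$. In that case $0\le h(U)\le h(V)\le G_m\le gm$ almost surely, where $g$ depends only on $P_{XY}$. For a tuple of functions of disjoint blocks, $h$ is the sum of the individual values.

Define
$$\begin{aligned}\sigma_H^2&=\mathrm{Var}\,G_1,\\ \sigma_D^2&=\min_u\mathbb E[G_1-u(X)]^2=\mathbb E\,\mathrm{Var}(G_1|X),\\ \sigma_I^2&=\min_{u,w}\mathbb E[G_1-u(X)-w(Y)]^2.\end{aligned}\tag{1}$$
If $P_{XY}\in\mathcal P^+$ and $I(X;Y)>0$, then $\sigma_H\ge\sigma_D\ge\sigma_I>0$, because $\sigma_I=0$ would make $P_{XY}$ a product.

### B. Sums of Independent Random Variables

We use three classical bounds [15]. Let $\xi_1,\dots,\xi_B$ be independent and centered, with total variance $v>0$, and put $S=v^{-1/2}\sum\xi_i$. If $|\xi_i|\le b$, Bernstein's inequality gives
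$$\Pr\Big\{\Big|\sum\xi_i\Big|\ge u\Big\}\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).\tag{2}$$
The Berry-Esseen bound is
$$|\Pr\{S>z\}-Q(z)|\le c_0v^{-3/2}\sum\mathbb E|\xi_i|^3,\tag{3}$$
where $c_0$ is an absolute constant. For IID terms of unit variance, its nonuniform version is
$$|\Pr\{S>z\}-Q(z)|\le\frac{c_0\,\mathbb E|\xi_1|^3}{\sqrt B\,(1+|z|)^3}.\tag{4}$$

### C. The Information Density of a Bin Index

The first lemma is Barron's inequality [16]. It is Markov's inequality applied to $q/p$.

**Lemma 1:** Let $U,S$ be discrete, and let $q\ge0$ satisfy $\sum_uq(u|s)\le1$ for every $s$. Then $\Pr\{q(U|S)\ge2^tp(U|S)\}\le2^{-t}$.

The second lemma quantifies the familiar fact that a random bin index is either nearly uniform or nearly sufficient for decoding.

**Lemma 2:** Let $U\preceq V$ be functions of $X^m$, and let $k\ge0$ be an integer. There is a map $f$ into $\{0,1\}^k$ such that $T=(U,f(V))$ satisfies
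$$h(T)=\min\{h(V),h(U)+k\}+\xi,\qquad\mathbb E\,2^{|\xi|/2}\le4.\tag{5}$$

*Proof:* Draw the values of $f$ independently and uniformly, and let (5) define $\xi$. We always have $h(T)\le h(V)$. Lemma 1 with $q(u,j|y^m)=2^{-k}p(u|y^m)$ therefore gives $\Pr\{\xi>t\}\le2^{-t}$ for $t\ge0$.

For fixed $(X^m,Y^m)$, the mean of $2^{-h(T)}$ over $f$ is at most $2^{-h(V)}+2^{-h(U)-k}$. Markov's inequality gives $\Pr\{\xi<-t\}\le2\cdot2^{-t}$. Integrating the two tails yields $\mathbb E2^{|\xi|/2}\le4$ on average over $f$, and hence for some $f$. ∎

## III. Achievability

In an interactive code $C_n$, the terminals alternately send binary words. Each word depends on the sender's sequence and the earlier words. The earlier words determine whether the exchange has ended and, if it has not, a prefix set containing the next word. At the end, the decoder outputs $\hat X^n$.

A *$t$-message code* uses at most $t$ words, the $t$-th being the encoder's. Thus the decoder speaks first in a two-message code. Let $\ell$ be the total length of all words, and let $P_e(C_n)=\Pr\{\hat X^n\ne X^n\}$.

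The *average redundancy* is $\mathbb E\ell-nH$, which is $n$ times the redundancy of [2], [3]. We study it under the constraint $P_e(C_n)\le\epsilon_n$, where
$$n^{-A}\le\epsilon_n\le1/\sqrt{n\ln n}\quad\text{for some constant }A.\tag{6}$$
The upper bound keeps the saving from simply giving up on some blocks at $o(\sqrt n)$.

The *pointwise redundancy*, in the spirit of [17] and [8], is
$$\rho_\epsilon(C_n)=\min\big\{r\ge0:\Pr\{\hat X^n\ne X^n\text{ or }\ell>G+r\}\le\epsilon\big\}.$$
It is infinite if no such $r$ exists.

### A. Attenuating the Information Density

For $a>0$ and a standard normal variable $Z$, put
$$\varphi(z)=(z+a)^+,\qquad\mu=1-Q(a),\qquad\theta=\mathrm{Var}\,\varphi(Z).$$
Write $\varphi(Z)=Z+a+(-Z-a)^+$. The last term has covariance $-Q(a)$ with $Z$, and its second moment is $o(Q(a))$ as $a\to\infty$. Hence $\theta=1-(2-o(1))Q(a)$, and
$$\lambda\triangleq\ln\theta/\ln\mu\to2\quad\text{as }a\to\infty.\tag{7}$$
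We always take $a$ large enough that $3/4\le\theta<1$.

Call a real random variable $D$ *regular* if $\mathrm{Var}\,D\ge1$ and $\|D-\mathbb ED\|_4\le4\,\mathrm{sd}(D)$. A standardized sum $S$ of $B\ge256$ independent copies of a regular variable satisfies
$$\mathbb ES^4\le3+256/B\le4.\tag{8}$$

**Lemma 3:** There are constants $B_a,c_a$, depending only on $a$, with the following property. Let $B\ge B_a$ and $\delta=c_a/\sqrt B$. Let $U\preceq V$ be functions of $X^m$ such that $D=h(V)-h(U)$ is regular. Let $\bar V$ be the tuple of values of $V$ on $B$ consecutive blocks. Then there is $T\preceq\bar V$ such that $D'=h(\bar V)-h(T)$ is regular and
$$|B^{-1}\mathrm{Var}\,D'-\theta\,\mathrm{Var}\,D|\le\delta\,\mathrm{Var}\,D.\tag{9}$$
Moreover, for every real function $R$ of $(X^m,Y^m)$, with $\bar R$ its sum over the $B$ blocks,
$$|B^{-1}\mathrm{Cov}(D',\bar R)-\mu\,\mathrm{Cov}(D,R)|\le\delta\,\mathrm{sd}(D)\,\mathrm{sd}(R).\tag{10}$$

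*Proof:* Implied constants depend only on $a$. Let $\bar U$ be the tuple of values of $U$, and let $\bar D=h(\bar V)-h(\bar U)\ge0$. Put $s=\mathrm{sd}(\bar D)\ge\sqrt B$ and $S=(\bar D-\mathbb E\bar D)/s$.

By (3), $\Pr\{S<-a\}>0$ for large $B$, so $\mathbb E\bar D-as>0$. Apply Lemma 2 to $\bar U\preceq\bar V$ with $k=\lceil\mathbb E\bar D-as\rceil$. This gives
$$D'=(\bar D-k)^+-\xi=s\varphi(S)+\xi',\qquad\|\xi'\|_4=O(1).\tag{11}$$

For $j=1,2$ we have $\mathbb E\varphi(S)^j=\int_{-a}^\infty j(z+a)^{j-1}\Pr\{S>z\}\,dz$. So (4) gives $\mathrm{Var}\,\varphi(S)=\theta+O(B^{-1/2})$. Together with (11) and $s\ge\sqrt B$, this proves (9).

Since $\varphi$ is 1-Lipschitz, (8) gives $\|\varphi(S)-\mathbb E\varphi(S)\|_4\le2\sqrt2$. Because $2\sqrt2/\sqrt\theta<4$, it follows from (11) that $D'$ is regular for large $B$.

To prove (10), we may assume that $R$ has mean zero and variance one. Write $S=S'+\tilde D/\sqrt B$, where $\tilde D$ is the standardized value of $D$ on the first block. The Lipschitz function $\phi(z)=\mathbb E\varphi(S'+z)$ has, almost everywhere, derivative
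$$\Pr\{S'>-a-z\}=\mu+O(B^{-1/2}+|z|),$$
by (3). Thus $\phi(z)=\phi(0)+\mu z+O(|z|B^{-1/2}+z^2)$. By symmetry among the blocks,
$$\mathrm{Cov}(\varphi(S),\bar R)=B\,\mathbb E[\phi(\tilde D/\sqrt B)R]=\mu\sqrt B\,\mathbb E[\tilde DR]+O(1),$$
where we used $\mathbb E|\tilde DR|\le1$ and $\mathbb E[\tilde D^2|R|]\le16$. Multiplying by $s$ and adding $\mathrm{Cov}(\xi',\bar R)=O(\sqrt B)=O(s)$ proves (10). ∎

We use Lemma 3 in two nested loops. The inner loop isolates a thin layer of the current description. This layer carries a fraction $\eta$ of the covariance with $G$, but only a fraction of about $\eta^\lambda$ of the variance. The outer loop discards such layers repeatedly. Since $\lambda$ is close to 2, the covariance decays long before appreciable noise accumulates.

**Theorem 1:** Assume $\sigma_H>0$, and let $\beta\in(0,1)$. For every sufficiently large $m^*$, there are $m\le m^*$, a function $V$ of $X^m$, and $\alpha\in[(\log m^*)^{-2},(\log m^*)^{-1}]$ such that
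$$\mathrm{Var}\big(h(V)/\alpha-G_m\big)\le(\log m^*)^{-\beta}\,m\sigma_H^2.\tag{12}$$

*Proof:* By (7), fix $a$ with $\lambda>1+\beta$. For a large integer $d$, set
$$\eta=\mu^d,\quad\zeta=\theta^d=\eta^\lambda,\quad B=\lceil\zeta^{-3}\rceil,\quad\nu=\Big\lceil\frac3{2\eta}\ln\frac1\eta\Big\rceil.$$
As $d\to\infty$, the number $\delta$ of Lemma 3 satisfies $d\delta=o(\zeta)$. Also $\nu\zeta=O(d\eta^{\lambda-1})\to0$.

For variables defined on a block of length $m$, write
$$\langle R,R'\rangle=\mathrm{Cov}(R,R')/(m\sigma_H^2),\qquad\|R\|^2=\langle R,R\rangle.$$
These quantities are unchanged when variables are replaced by their sums over independent blocks. In this proof, $G$ denotes the density on the current block, so $\|G\|=1$.

*Step 1: Discarding one layer.* Suppose that $F=h(V)$ is regular and $\|F\|\le2\langle F,G\rangle$. Start from a constant $U$, so that $D_0=F$. Apply Lemma 3 $d$ times, each time to the pair $T\preceq\bar V$ just produced. This yields regular variables $D_1,\dots,D_d$ and a final function $T$ with
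$$F'\triangleq h(T)=\bar F-D_d,$$
where $\bar F$ is the sum of $B^d$ independent copies of $F$.

By (9), $\|D_j\|^2\le(\theta+\delta)^j\|F\|^2$. For large $d$, this gives $\|D_j\|\le\|F\|$ and $\|D_d\|^2\le2\zeta\|F\|^2$. Iterating (10), we obtain for $R\in\{F,G\}$
$$|\langle D_d,\bar R\rangle-\eta\langle F,R\rangle|\le d\delta\|F\|\|R\|\le\zeta\|F\|\|R\|.$$
Consequently,
$$\|F'\|^2\le(1-2\eta+4\zeta)\|F\|^2\le(1-\eta)^2(1+5\zeta)\|F\|^2,\tag{13}$$
$$\langle F',G\rangle\ge(1-\eta-2\zeta)\langle F,G\rangle\ge(1-\eta)(1-3\zeta)\langle F,G\rangle.\tag{14}$$

The variable $F'$ is again regular. Indeed, $\mathrm{Var}\,\bar F\ge B$, the centered fourth norm of $\bar F$ is at most $\sqrt2\,\mathrm{sd}(\bar F)$ by (8), and that of $D_d$ is at most $4\sqrt{2\zeta}\,\mathrm{sd}(\bar F)$. How large $d$ must be in this step depends only on $a$.

*Step 2: Repetition.* By the fourth moment formula for IID sums, $G_{m_0}$ is regular for some constant $m_0$. Start with $V=X^{m_0}$, for which $F=G$. Perform Step 1 $\nu$ times, replacing $V$ by $T$ each time. After $i\le\nu$ repetitions, (13) and (14) give
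$$\frac{\|F\|^2}{\langle F,G\rangle^2}\le\frac{(1+5\zeta)^i}{(1-3\zeta)^{2i}}=1+O(\nu\zeta).$$
The hypothesis of Step 1 therefore holds throughout.

For the final $F$, put $\alpha=\langle F,G\rangle$. Then
$$\|F/\alpha-G\|^2=\|F\|^2/\alpha^2-1=O(d\eta^{\lambda-1}).\tag{15}$$
Also, (13), (14) and $\alpha\le\|F\|$ give $\alpha=(1+o(1))(1-\eta)^\nu=(1+o(1))\eta^{3/2}$.

*Step 3: Block length.* The final length is $m=m_0B^{d\nu}$, so $\log m=\Theta(d^3\mu^{-d})$. Take the largest $d$ for which $m\le m^*$. Then $\log m^*=\Theta(d^3\mu^{-d})$, and so $\eta=(\log m^*)^{-1+o(1)}$. Thus $\alpha=(\log m^*)^{-3/2+o(1)}$, and the bound in (15) is $(\log m^*)^{1-\lambda+o(1)}$. Since $\lambda-1>\beta$, this proves (12). ∎

### B. Estimating Before Decoding

For the rest of Section III, fix $\gamma\in(0,1/2)$ and put
$$\Delta=\big\lceil\sqrt n/(\log n)^\gamma\big\rceil.$$

**Theorem 2:** For every $P_{XY}$ and all large $n$, there are an integer $k\le nH+\Delta$, a hash $W=f_n(X^n)\in\{0,1\}^k$, and a function $\hat G$ of $(W,Y^n)$ such that, for every constant $A$,
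$$\Pr\{h(W)<k-\Delta\}=O(n^{-A}),\tag{16}$$
$$\Pr\{|\hat G-G|>\Delta\}=O((\log n)^{-A}).\tag{17}$$

By (16), all but $\Delta$ bits of $W$ are new to the decoder. By (17), the decoder nevertheless learns $G$ to within $\Delta$.

*Proof:* If $\sigma_H=0$, take $k=0$ and $\hat G=nH$. Otherwise, apply Theorem 1 with $m^*=n^{1/4}$ and $\beta\in(2\gamma,1)$. Let $\bar V$ collect the values of $V$ on the first $\lfloor n/m\rfloor$ blocks, which cover $n'>n-m$ symbols. Put $F=h(\bar V)$.

The variable $F$ is a sum of independent terms of size $O(n^{1/4})$. By (12), its variance is $O(\alpha^2n)=O(n/\log^2n)$. So (2) gives, for some $c>0$,
$$\Pr\{|F-\mathbb EF|>\Delta/3\}\le2\exp\big(-c(\log n)^{2-2\gamma}\big).\tag{18}$$
Likewise, $R=F/\alpha-G_{n'}$ is a sum of independent terms of size $O(n^{1/4}\log^2n)$, with variance $O(n(\log n)^{-\beta})$. Hence
$$\Pr\{|R-\mathbb ER|>\Delta/3\}\le2\exp\big(-c(\log n)^{\beta-2\gamma}\big).\tag{19}$$

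Set $k=\lceil\mathbb EF+\Delta/3\rceil\le nH+\Delta$. Apply Lemma 2 to $\bar V$ with a constant $U$, and call the bin index $W$. Then $h(W)=\min\{F,k\}+\xi$, and $|\xi|\le\log^2n$ except with probability at most $4\cdot2^{-(\log n)^2/2}$. Outside this exceptional event and the event in (18),
$$h(W)=F+\xi\ge k-\Delta.$$
Since $2-2\gamma>1$, this proves (16).

The decoder can compute $h(W)$ from $(W,Y^n)$. Define
$$\hat G=nH+\frac{h(W)-\mathbb EF}{\alpha}.$$
If the event in (19) is also excluded, then $|\hat G-G|\le\Delta/3+\log^4n+gm\le\Delta$. This proves (17). ∎

Below, $\mathcal E$ denotes the event $\{h(W)\ge k-\Delta,\ |\hat G-G|\le\Delta\}$.

### C. Slepian-Wolf Codes

**Theorem 3:** Let $P_{XY}$ be arbitrary, and fix $\gamma\in(0,1/2)$ and $A>0$. For all large $n$, the following codes exist. Each uses at most $(\gamma+o(1))\log\log n$ feedback bits.

(a) A three-message code with $\Pr\{\hat X^n\ne X^n\text{ or }\ell>G+6\Delta\}=o(1)$.

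(b) A five-message code with $P_e(C_n)\le n^{-A}$ and $\mathbb E\ell\le nH+6\Delta$.

*Proof:* Assign to each $x^n$ an independent string of fair bits. For $L\ge k$, call its first $L-k$ bits the *bin index at level $L$*. In the terminology of [18], the decoder's jar at level $L$ is
$$J_L=\{x^n:f_n(x^n)=W,\ -\log p(x^n|Y^n)\le L-2\Delta\}.$$
It contains $X^n$ whenever $L\ge G+2\Delta$. Its total conditional probability given $Y^n$ is at most $2^{-h(W)}$, so $|J_L|\le2^{L-2\Delta-h(W)}$. Therefore, given any $(X^n,Y^n)$ with $h(W)\ge k-\Delta$,
$$\Pr\{\text{another member of }J_L\text{ has the bin index of }X^n\}\le2^{-\Delta}.\tag{20}$$
A requested level below $k$ is treated as $k$. On $\mathcal E$ we have $G\ge h(W)\ge k-\Delta$, so this convention does not affect any level $L\ge G+2\Delta$.

Put $z=\sqrt n\log\log n$. Let $\mathcal L$ be the set of multiples of $\Delta$ in $[nH-z,\,nH+z+5\Delta]$. Let $L^*=\lceil nH+c_1\sqrt{n\log n}\rceil$, where by (2) the constant $c_1$ can be chosen so that $\Pr\{G>L^*-2\Delta\}\le n^{-A-1}$.

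> Step 1: The encoder sends $W$.
>
> Step 2: The decoder names the least $L\in\mathcal L$ with $L\ge\hat G+3\Delta$. If there is none, it names the largest member of $\mathcal L$.
>
> Step 3: The encoder sends the bin index at level $L$. The decoder outputs a member of $J_L$ with this index, if there is one.
>
> Step 4: The decoder sends one bit to say whether it found such a member.
>
> Step 5: If it did not, the encoder extends the index to level $L^*$, and the decoder searches $J_{L^*}$.

The code in (a) consists of Steps 1–3. In both codes, the feedback has at most $\log|\mathcal L|+2=(\gamma+o(1))\log\log n$ bits.

*Analysis of length:* Let $\mathcal E'=\mathcal E\cap\{|G-nH|\le z\}$. By (2) and Theorem 2, its complement has probability $O((\log n)^{-2})$. On $\mathcal E'$,
$$G+2\Delta\le L\le G+5\Delta,$$
so $X^n\in J_L$ and Step 5 is not used. The encoder never sends more than $L^*$ bits. By the Cauchy-Schwarz inequality,
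$$\mathbb E\ell-nH\le5\Delta+\|L^*-G\|_2\,O(1/\log n)+O(\log\log n)\le6\Delta.$$
This holds for every assignment of the strings.

*Analysis of error probability:* By (20), the event in (a) has probability at most $1-\Pr\{\mathcal E'\}+2^{-\Delta}$. In (b), an error requires a false match at level $L$ or $L^*$, or else $X^n\notin J_{L^*}$. Its probability is at most
$$\Pr\{h(W)<k-\Delta\}+2\cdot2^{-\Delta}+n^{-A-1}\le n^{-A}.$$
These are averages over the strings, so in each case some fixed assignment meets the bound. ∎

A *feedback record* is the sequence of words sent by the decoder. We say that a code has *at most $K$ feedback records* if, for each $x^n$, at most $K$ records occur as $y^n$ varies. A code with at most $b$ feedback bits has at most $2^b$ records. A code whose only feedback consists of up to $b$ stop-or-continue signals has at most $b+1$.

**Theorem 4:** Assume $P_{XY}\in\mathcal P^+$ and $I(X;Y)>0$.

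(a) Fix $\epsilon\in(0,1)$ and an integer $K\ge1$. There are codes with
$$\rho_\epsilon(C_n)\le\big(2\sigma Q^{-1}(\epsilon/2)+o(1)\big)\sqrt n$$
in each of the following classes:

- one message of fixed length, with $\sigma=\sigma_H$;
- one message, with $\sigma=\sigma_D$;
- two messages, with $\sigma=\sigma_I$;
- three messages with a $K$-valued feedback word, with $\sigma=\sigma_D/K$.

(b) Under (6), there are two-message codes with $P_e(C_n)\le\epsilon_n$ and
$$\mathbb E\ell\le nH+(\sigma_I+o(1))\sqrt{2n\ln(1/\epsilon_n)}.$$

*Proof:* Fix $\delta>0$. For the first three classes, let $\tilde G$ be $nH$, $\sum u(X_i)$, or $\sum[u(X_i)+w(Y_i)]$, with the respective minimizers in (1). Sending the relevant types makes $\tilde G$ known to both terminals at a cost of $O(\log n)$ bits. The difference $G-\tilde G$ is a centered IID sum with variance $n\sigma^2$.

Put $z=(1+\delta)\sigma Q^{-1}(\epsilon/2)\sqrt n$. The encoder sends a random bin index of $L=\lceil\tilde G+z+\log n\rceil^+$ bits. The decoder searches the jar $\{x^n:-\log p(x^n|Y^n)\le L-\log n\}$. A false match has probability at most $1/n$. By the central limit theorem, $\Pr\{|G-\tilde G|>z\}$ tends to a number below $\epsilon$. Hence $\rho_\epsilon(C_n)\le2z+O(\log n)$ for some binning.

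For the fourth class, use $\tilde G$ and $z$ from the second class. The first message is $(W,\tau(X^n))$. Divide $[\tilde G-z,\tilde G+z]$ into $K$ equal cells. The decoder names a cell nearest to $\hat G$. Let $L$ be the upper end of that cell plus $3\Delta$, rounded up, and finish with Step 3 above. On $\mathcal E\cap\{|G-\tilde G|\le z\}$, the value $G$ is within $\Delta$ of the named cell, so
$$G+2\Delta\le L\le G+2z/K+4\Delta+1.$$
By (20), $\rho_\epsilon(C_n)\le2z/K+O(\Delta)$ for some assignment of the strings.

For (b), use the two-message code with $z=(1+\delta)\sigma_I\sqrt{2n\ln(1/\epsilon_n)}$, and with $\log(2/\epsilon_n)$ in place of $\log n$. By (2), $\Pr\{G-\tilde G>z\}\le\epsilon_n/2$ for large $n$, so $P_e(C_n)\le\epsilon_n$ for some binning. Since $H>0$, the event $\tilde G<0$ is exponentially unlikely, and $\mathbb E\ell\le nH+z+O(\log n)$. Letting $\delta\to0$ proves both parts. ∎

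### D. Channel Coding, Data Exchange and Secret Keys

We first consider variable-length channel codes with common randomness, as in [10]. The codeword depends only on the uniformly distributed message and the common randomness. Noiseless feedback determines how much of it is sent.

**Theorem 5:** Consider a discrete memoryless channel with finite alphabets and capacity $C>0$. Fix $\gamma\in(0,1/2)$ and $A>0$. For all large $N$, there is such a code with $M$ messages, average length at most $N$, error probability at most $N^{-A}$, and
$$\log M\ge NC-O\big(\sqrt N/(\log N)^\gamma\big).$$
It uses feedback at most twice, with at most $\log\log N$ bits in total.

*Proof:* Let $P_X$ achieve capacity, and apply Theorem 2 to $P_XP_{Y|X}$. The common randomness consists of a sample $\Omega$ from the law of $(W,\tau(X^n))$, and $M$ codewords that are independent given $\Omega$. The first $n$ symbols of each codeword have law $p(x^n|\Omega)$. The later symbols are IID $P_X$, independently of these. The transmitted codeword is then IID $P_X$, and $\Omega=(f_n(X^n),\tau(X^n))$.

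Let $\imath_j=\sum_{i\le j}\log[p(Y_i|X_i)/p(Y_i)]$, and set
$$\Theta=nC+\sqrt{n\log n},\quad\log M=\lfloor\Theta-3\Delta\rfloor,\quad n_2=n+\lceil c_2\sqrt{n\log n}\rceil.$$
By (2), choose $c_2\ge3/C$ so that $\Pr\{\imath_{n_2}<\Theta\}\le n^{-A-1}$.

We have $\imath_n=-\log p(X^n)-G$, and $\Omega$ determines $p(X^n)$. So at time $n$ the receiver can form $\hat\imath=-\log p(X^n)-\hat G$. It announces the first time $n_1\in\{n+\Delta,n+2\Delta,\dots\}$ with
$$\hat\imath+C(n_1-n)\ge\Theta+2\Delta,$$
capped at $n_2$. At time $n_1$, it outputs a codeword whose information density is at least $\Theta$, if there is one. It sends one bit to report whether it did. If it did not, it repeats the test at time $n_2$. There are $O((\log n)^{1/2+\gamma})$ choices of $n_1$, which gives the feedback bound.

*Analysis of length:* On $\mathcal E\cap\{|\imath_n-nC|\le\sqrt{n\log n}\}$, the cap is inactive and
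$$\Theta-\imath_n+\Delta\le C(n_1-n)\le\Theta-\imath_n+(3+C)\Delta.$$
Given $(X^n,Y^n)$, (2) shows that $\imath_{n_1}-\imath_n\ge C(n_1-n)-\Delta$ except with probability $O(1/n)$. So, with probability $1-O((\log n)^{-2})$, the displayed bounds hold and transmission stops at $n_1$. The Cauchy-Schwarz inequality bounds the contribution of the remaining event as in Theorem 3. The average length is thus at most $\Theta/C+c_3\Delta$ for a constant $c_3$.

*Analysis of error probability:* Let $\imath'_j$ be the density of a wrong codeword. For $j\in\{n_1,n_2\}$,
$$\mathbb E\big[2^{\imath'_j}\,\big|\,\Omega,Y^{n_2}\big]=\frac{p(\Omega|Y^n)}{p(\Omega)}\le\frac{2^{-h(W)}}{p(\Omega)}.$$
Since $\Omega$ takes at most $2^k(n+1)^{|\mathcal X|}$ values, $\Pr\{p(\Omega)<2^{-k-\Delta}\}\le(n+1)^{|\mathcal X|}2^{-\Delta}$. By (16), the ratio above is therefore at most $2^{2\Delta}$, except with probability $O(n^{-A-1})$. When it is, Markov's inequality bounds the probability that a wrong codeword passes either test by $2M2^{2\Delta-\Theta}\le2\cdot2^{-\Delta}$. The total error probability is $O(n^{-A-1})$.

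Finally, take the largest $n$ with $\Theta/C+c_3\Delta\le N$. Then $n/N\to1$ and $\Theta\ge NC-O(\Delta)$. ∎

The second-order terms in the next theorem were shown in [8] and [9] to be optimal among protocols with any number of rounds.

**Theorem 6:** Fix $\epsilon\in(0,1)$, and let all sources be memoryless on finite alphabets.

(a) Suppose $V_1=\mathrm{Var}[\log p(X|Y)+\log p(Y|X)]>0$. With three messages, the terminals can exchange $X^n$ and $Y^n$ with error probability at most $\epsilon$ and worst-case total length
$$n[H(X|Y)+H(Y|X)]+\sqrt{nV_1}\,Q^{-1}(\epsilon)+o(\sqrt n).$$

(b) Suppose $X-Y-Z$ is a Markov chain and $V_2=\mathrm{Var}[\log p(X|Y)-\log p(X|Z)]>0$. With three public messages, the terminals can agree with probability $1-o(1)$ on a key of
$$nI(X;Y|Z)-\sqrt{nV_2}\,Q^{-1}(\epsilon)-o(\sqrt n)$$
bits. Jointly with $Z^n$ and the transcript, the key is within total variation distance $\epsilon$ of an independent uniform key.

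*Proof:* For (a), run the code of Theorem 3(a), adding $\tau(X^n)$ to the first message. Since
$$G'\triangleq-\log p(Y^n|X^n)=G+\log p(X^n)-\log p(Y^n),$$
the second terminal has an estimate $\hat G'$ that is within $\Delta$ of $G'$ on $\mathcal E$. Let $L'=\lceil\hat G'\rceil+2\Delta$, restricted to $[0,n^2]$. The second terminal appends to its message the value $L'$ and a random bin index of $Y^n$ with $L'$ bits. The first terminal searches $\{y^n:-\log p(y^n|X^n)\le L'-\Delta\}$.

With probability $1-o(1)$, both terminals decode correctly and the total length is at most $G+G'+O(\Delta)$. Abort when the stated length is reached, and apply the central limit theorem to $G+G'$.

For (b), let $\Pi$ be the transcript of the code of Theorem 3(a). Transcripts form a prefix set, so Lemma 1 gives $p(\Pi|Z^n)\ge2^{-\ell-\Delta}$ with probability $1-o(1)$. Also $p(X^n|Z^n,\Pi)\le p(X^n|Z^n)/p(\Pi|Z^n)$. Hence, with probability $1-o(1)$,
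$$-\log p(X^n|Z^n,\Pi)\ge\log\frac{p(X^n|Y^n)}{p(X^n|Z^n)}-7\Delta.$$
The logarithm on the right is an IID sum with mean $nI(X;Y|Z)$ and variance $nV_2$.

We use the leftover hash lemma [19] in its standard smoothed form. If $\Pr\{-\log p(U|S)<j+t\}\le\epsilon'$, then some $j$-bit function of $U$ is, jointly with $S$, within distance $\epsilon'+2^{-t/2}$ of an independent uniform string. Apply this with $U=X^n$, $S=(Z^n,\Pi)$ and $t=\Delta$. The central limit theorem gives the stated length. ∎

## IV. Converse

Let $\ell_E\le\ell$ be the number of bits sent by the encoder. For fixed $y^n$, the concatenations of the encoder's words form a prefix set. Correctly decoded sequences give distinct members of this set. Kraft's inequality and Lemma 1, with $q(x^n|y^n)=2^{-\ell_E}\mathbf 1\{\hat x^n=x^n\}$, therefore give
$$\Pr\{\hat X^n=X^n,\ \ell_E<G-t\}\le2^{-t}.\tag{21}$$
Integrating over $t\ge0$ and using $G\le gn$, we obtain
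$$\mathbb E(G-\ell_E)^+\le2+gnP_e(C_n).\tag{22}$$

### A. Limited Feedback

**Theorem 7:** Assume $\sigma_D>0$. Let $C_n$ have at most $K$ feedback records and any number of messages.

(a) For fixed $K$ and $\epsilon\in(0,1)$,
$$\rho_\epsilon(C_n)\ge\big(2\sigma_DQ^{-1}(\epsilon/2)/K-o(1)\big)\sqrt n.$$
For one message of fixed length, $\sigma_D/K$ may be replaced by $\sigma_H$.

(b) There is $c>0$, depending only on $P_{XY}$, such that if $P_e(C_n)\le1/\sqrt{n\ln n}$, then for any $K=K_n$,
$$\mathbb E\ell\ge nH+c\sqrt n/K-O\big(\sqrt{n/\log n}\big).$$
In particular, average redundancy $O(\sqrt n/(\log n)^\gamma)$ with $\gamma\in(0,1/2)$ requires $\gamma\log\log n-O(1)$ feedback bits in the worst case.

*Proof:* Given $X^n=x^n$, the variable $G$ is a sum of independent bounded terms. Its conditional variance, divided by $n$, converges to $\sigma_D^2$ in probability. Fix $\sigma\in(0,\sigma_D)$.

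Among sets of a given Lebesgue measure, a centered interval has the largest normal probability. So, by (3), any union $\mathcal I(X^n)$ of $K\le\log n$ intervals of length $u$ satisfies
$$\Pr\{G\in\mathcal I(X^n)\}\le1-2Q\Big(\frac{Ku}{2\sigma\sqrt n}\Big)+o(1).\tag{23}$$
Given $x^n$, the length $\ell_E$ is determined by the feedback record, so it takes at most $K$ values.

For (a), let $r=\rho_\epsilon(C_n)$ be finite. By (21), $G\in[\ell_E-r,\ \ell_E+\log n]$ with probability at least $1-\epsilon-1/n$. Apply (23) with $u=r+\log n$, and let $\sigma\to\sigma_D$. If $\ell_E$ is constant, the same argument applies without conditioning and gives $\sigma_H$.

For (b), the case $K>\log n$ follows from (22). Otherwise take $u=\sigma\sqrt n/K$. Since $1-2Q(1/2)<1/2$, (23) gives $\Pr\{|\ell_E-G|>u/2\}\ge1/2$ for large $n$. Therefore, by (22),
$$\mathbb E\ell_E-nH=\mathbb E|\ell_E-G|-2\,\mathbb E(G-\ell_E)^+\ge u/4-O\big(\sqrt{n/\log n}\big).$$
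This proves (b). ∎

### B. Two Messages

We now allow feedback of any length, provided that it precedes the encoder's only message. Let $u,w$ attain $\sigma_I^2$ in (1), and put
$$\psi(x,y)=-\log p(x|y)-u(x)-w(y).$$
By orthogonality, $\mathbb E[\psi|X]=\mathbb E[\psi|Y]=0$. For $s=o(\sqrt n)$ and large $n$,
$$P_s=P_{XY}\cdot(1+s\psi/\sqrt n)$$
is therefore a law with the same marginals as $P_{XY}=P_0$.

The next lemma says that a short function of $Y^n$ does not help the encoder detect this perturbation. Its proof combines the common-randomness reduction of [14] with the tensorization of strong data processing inequalities [20].

**Lemma 4:** Assume $P_{XY}\in\mathcal P^+$, and let $M$ be a function of $Y^n$. The divergence of the law of $(X^n,M)$ under $P_s^n$ from its law under $P_0^n$ is $O(s^2H(M)/n)$.

*Proof:* Choose $\kappa\in(0,1)$ with $P_{XY}\ge\kappa P_XP_Y$. Then
$$P_s=(1-\kappa)\bar P+\kappa P_XP_Y(1+\chi),$$
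where the law $\bar P$ does not depend on $s$, and $\chi=s\psi P_{XY}/(\kappa\sqrt nP_XP_Y)$. The second component has marginals $P_X$ and $P_Y$, and $\|\chi\|_\infty=O(|s|/\sqrt n)$.

Generate each pair from this mixture. Let $Z_i=(X_i,Y_i)$ if the first component is used, and let $Z_i=*$ otherwise. The laws of $(Z^n,X^n)$ and $(Z^n,M)$ do not depend on $s$. When $s=0$, $X^n$ and $M$ are independent given $Z^n$. The divergence in question is thus at most $I(X^n;M|Z^n)$, evaluated under $P_s^n$.

Let $(X,Y)$ have the law of the second component, and let $U-Y-X$ be a Markov chain. For each value $v$ of $U$,
$$\frac{p(x|v)}{P_X(x)}-1=\sum_y[p(y|v)-P_Y(y)]\chi(x,y).$$
Bound the divergence of $p(x|v)$ from $P_X$ by the chi-square divergence, and apply Pinsker's inequality to the right side. Averaging over $v$ gives $I(U;X)\le2\|\chi\|_\infty^2I(U;Y)$.

Now fix $Z^n$, and index only the coordinates with $Z_i=*$. Then
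$$\begin{aligned}\sum_iI(M;X_i|X^{i-1})&\le\sum_iI(M,Y^{i-1};X_i)\\&\le2\|\chi\|_\infty^2\sum_iI(M,Y^{i-1};Y_i).\end{aligned}$$
The first inequality uses the Markov chain $X^{i-1}-(M,Y^{i-1})-X_i$. The second uses $(M,Y^{i-1})-Y_i-X_i$. The last sum is the entropy of $M$ for the fixed $Z^n$. Averaging over $Z^n$ gives $I(X^n;M|Z^n)\le2\|\chi\|_\infty^2H(M)$. ∎

**Theorem 8:** Assume $P_{XY}\in\mathcal P^+$ and $I(X;Y)>0$. Let $C_n$ be two-message codes.

(a) For fixed $\epsilon\in(0,1)$,
$$\rho_\epsilon(C_n)\ge\big(2\sigma_IQ^{-1}(\epsilon/2)-o(1)\big)\sqrt n.$$

(b) If $P_e(C_n)\le\epsilon_n$ and (6) holds, then
$$\mathbb E\ell\ge nH+(\sigma_I-o(1))\sqrt{2n\ln(1/\epsilon_n)}.$$

*Proof:* Define
$$S_n=\frac1{\sqrt n}\sum_i\psi(X_i,Y_i),\qquad T_n=\frac{\ell_E-\sum_i[u(X_i)+w(Y_i)]}{\sqrt n}.$$
Then $\ell_E-G=\sqrt n\,(T_n-S_n)$. The likelihood ratio $\Lambda_n$ of $P_s^n$ to $P_0^n$ satisfies
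$$\ln\Lambda_n=sS_n-\frac{s^2}{2n}\sum_i\psi(X_i,Y_i)^2+O(|s|^3/\sqrt n).\tag{24}$$

For (a), suppose that $\rho_\epsilon(C_n)\le r\sqrt n$ along a subsequence, with $r$ constant. By (21), with probability at least $1-\epsilon-1/n$,
$$G-\log n\le\ell_E\le\ell\le G+r\sqrt n.\tag{25}$$
On this event the feedback word has at most $r\sqrt n+\log n$ bits. Let $M$ consist of $\tau(Y^n)$ and the feedback word, with any longer word replaced by a blank. Reset $T_n$ to zero when the blank occurs. Then $H(M)=O(\sqrt n)$, and $T_n$ is a function of $(X^n,M)$.

Pass to a further subsequence on which $(S_n,T_n)$ converges in law to $(S,T)$ in $\mathbb R\times[-\infty,\infty]$. Here $S$ is normal with mean zero and variance $\sigma_I^2$. Fix $s\in\mathbb R$ and a continuous real function $\phi$ on $[-\infty,\infty]$. Lemma 4 and Pinsker's inequality give
$$\mathbb E[\Lambda_n\phi(T_n)]-\mathbb E\phi(T_n)\to0.$$
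Since $\mathbb E\Lambda_n^2\le e^{s^2\sigma_I^2}$, we may use (24) and pass to the limit. This yields
$$\mathbb E[e^{sS}\phi(T)]=\mathbb E[e^{sS}]\,\mathbb E\phi(T).$$
By uniqueness of Laplace transforms, $S$ and $T$ are independent.

For each $\delta>0$, (25) and the portmanteau theorem now give
$$1-\epsilon\le\Pr\{T-r\le S\le T+\delta\}\le1-2Q\Big(\frac{r+\delta}{2\sigma_I}\Big).$$
Letting $\delta\to0$ shows that $r\ge2\sigma_IQ^{-1}(\epsilon/2)$, which proves (a).

For (b), it is enough to consider subsequences with $\mathbb E\ell\le nH+O(\sqrt{n\log n})$. By (22), the feedback word then has mean length $O(\sqrt{n\log n})$. Let $M$ consist of this word and $\tau(Y^n)$. Then $H(M)=O(\sqrt{n\log n})$, and $T_n$, as originally defined, is a function of $(X^n,M)$.

Fix $\delta\in(0,1)$, and take $s=(1-\delta)\sqrt{2\ln(1/\epsilon_n)}/\sigma_I$. Under $P_s^n$, the variable $S_n$ has mean $s\sigma_I^2$ and bounded variance. By (24), $\ln\Lambda_n/\ln(1/\epsilon_n)\to(1-\delta)^2$ in probability under $P_s^n$.

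By (21), the event $\mathcal A=\{\ell_E<G-\log(1/\epsilon_n)\}$ has $P_0^n(\mathcal A)\le2\epsilon_n$. Hence
$$P_s^n(\mathcal A)\le P_s^n\{\Lambda_n>\epsilon_n^{\delta-1}\}+2\epsilon_n^\delta\to0.$$
It follows that $T_n\ge(1-\delta)s\sigma_I^2$ with probability $1-o(1)$ under $P_s^n$. Since $s^2H(M)/n\to0$, Lemma 4 shows that the same is true under $P_0^n$. Under $P_0^n$, the variable $S_n$ is centered with bounded variance, so
$$\mathbb E(\ell_E-G)^+\ge\big((1-\delta)^2-o(1)\big)\sigma_I\sqrt{2n\ln(1/\epsilon_n)}.$$
Subtracting (22) and letting $\delta\to0$ proves (b). ∎
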